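# The cost of reflections: sharp iteration counts for graph cuts on noisy grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Jegelka, Bach and Sra minimize decomposable submodular functions by solving a best approximation problem and thresholding the result. On image segmentation tasks, they found Douglas-Rachford reflections to be faster than block coordinate descent. We show that this ranking reverses on large random instances.

We consider an $n$-pixel grid with unit edge weights, split into rows and columns, and start both methods at zero. The unary terms are a bounded image plus independent Gaussian noise of fixed variance. For every such image, reflections need $\Omega(\sqrt n)$ iterations in expectation before any level set of the primal estimate is a minimum cut. If the underlying image is constant, or if the noise is strong, we determine both expected iteration counts up to constant factors: $\Theta(\sqrt n)$ for reflections and $\Theta(\log^3 n)$ for block coordinate descent. The constants depend on the noise level and may be very large.

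## 1 Introduction

Binary image segmentation is a standard instance of submodular function minimization,
$$\min_{S\subseteq V}F(S).\tag{1}$$
If $f$ is the Lovász extension of $F$, then the positive entries of the solution $x^*$ of the *proximal problem*
$$\min_{x\in\mathbb R^V} f(x)+\tfrac12\|x\|^2\tag{2}$$
form a solution of (1) [3]. Jegelka, Bach and Sra [9] observed that for $F=F_1+F_2$ the dual of (2) asks for the closest points of two polytopes. This yields two methods without tuning parameters. Block coordinate descent (BCD) alternates projections, and Douglas-Rachford splitting (DR), in the form of [5], averages reflections. On grid graphs split into rows and columns, DR was the faster method in [9]. Later experiments mostly agree, although BCD wins on some instances [12].

The available theory does not decide between the two. Alternating projections converge linearly, with a worst-case bound of order $n^2$ iterations per digit for two summands [16, 8]. Nishihara, Jegelka and Jordan [16] suggest extending this analysis to DR. Between two subspaces, the linear rates of the methods differ only by a factor of two in the exponent [4].

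For polyhedral problems, splitting methods are known to pass through an identification phase before converging linearly [13]. Lu and Yang [14] trace long identification phases to near-degeneracy, and Kang and Yang [10] study related slow regions. These results do not say how often such phases occur in a large cut problem, or whether they affect the discrete solution.

We answer both questions for the row-column decomposition of [9], with unit edge weights and Gaussian noise in the unary terms. Our contributions are as follows.

(1) We construct a $4\times4$ pattern on which DR assigns a wrong label for $K$ iterations. Under noise, the pattern appears with probability $\Omega(K^{-2})$ in any window of any bounded image. This gives an $\Omega(\sqrt n)$ lower bound, which survives adaptive relaxation and the choice of the best level set (Section 5).

(2) For constant images at any noise level, and for bounded images under strong noise, we prove that this bound is tight. We also determine the order for BCD (Section 4, Appendices A–C):

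| | expected discrete gap after $k$ iterations | expected iterations to the exact cut |
|---|---|---|
| DR | $\Theta(n/k^2)$ | $\Theta(\sqrt n)$ |
| BCD | $n\exp(-\Theta(k^{1/3}))$, for large $k\le n$ | $\Theta(\log^3 n)$ |

The upper bounds at weak noise use the exponential decay of correlations in the planar random-field Ising model, proved by Ding and Xia [7] and by Aizenman, Harel and Peled [2]. The lower bounds are elementary.

## 2 Review of cuts, flows and the proximal problem

Let $V=\{1,\dots,N\}^2$ and $n=N^2$. Let $E_1$ and $E_2$ be the horizontal and vertical edges, and let $\mathrm{cut}_r(S)$ count the edges of $E_r$ that leave $S$. For $a\in\mathbb R^V$, we minimize
$$F(S)=\mathrm{cut}_1(S)+\mathrm{cut}_2(S)-a(S).$$
The facts in this section are standard [3].

**Flows and projections.** A *flow* $p$ assigns values $p_{ij}=-p_{ji}\in[-1,1]$ to adjacent pixels. We write $q_r(i)=\sum_{j:\,ij\in E_r}p_{ij}$. Then $\|q_r\|_\infty\le2$ and $\langle q_r,u\rangle=\sum_{ij\in E_r}p_{ij}(u_i-u_j)$, with each edge counted once. The vectors $q_r$ form the base polytope $B(\mathrm{cut}_r)$.

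We say that $p$ *fits* $u$ on $E_r$ if $p_{ij}=1$ whenever $ij\in E_r$ and $u_i>u_j$. In that case, every flow $p'$ satisfies
$$(p_{ij}-p'_{ij})(u_i-u_j)=|p_{ij}-p'_{ij}|\,|u_i-u_j|\qquad(ij\in E_r).\tag{3}$$
The projection $\Pi_r(w)$ of $w$ onto $B(\mathrm{cut}_r)$ equals $q_r$ exactly when $p$ fits $w-q_r$ on $E_r$. If the flow is known on some edges, fitting on the others is the optimality condition of a smaller projection problem. We may therefore verify projections locally.

**Proximal problem.** We have $x^*=a-q_1^*-q_2^*$ for a flow $p^*$ that fits $x^*$ on all edges. Every flow with the same divergence $q_1^*+q_2^*$ also fits $x^*$, and we call these flows *optimal*. The sets $\{x^*>\mu\}$ and $\{x^*\ge\mu\}$ minimize $F(S)+\mu|S|$. With $S^*=\{x^*>0\}$, substituting $a=x^*+q_1^*+q_2^*$ gives
$$F(S)-F(S^*)=\sum_{ij:\ i\in S,\ j\notin S}(1-p^*_{ij})+\sum_{i\in S\triangle S^*}|x^*_i|.\tag{4}$$
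We abbreviate $\tilde p=p-p^*$ and $\tilde q_r=q_r-q_r^*$.

**Flow decomposition.** Decomposing an antisymmetric edge function $\pi$ into cycles and paths gives
$$\pi=\chi+h,\qquad \operatorname{div}\chi=0,\qquad|\chi_{ij}|+|h_{ij}|=|\pi_{ij}|,\qquad\|h\|_\infty\le\tfrac12\|\operatorname{div}\pi\|_1.\tag{5}$$
If $\pi$ is the restriction of $\tilde p$ to some edges, then $p^*+\chi$ is again an optimal flow. Error bounds of this kind were used for decomposable problems in [8].

## 3 Decomposition and algorithms

We allow the unary term to be shared in any fixed proportion $\theta\in[0,1]$:
$$F_1=\mathrm{cut}_1-(1-\theta)a,\qquad F_2=\mathrm{cut}_2-\theta a.$$
The dual of (2) is the best approximation problem between $\mathcal A=B(F_1)$ and $\mathcal B=-B(F_2)$.

### 3.1 Block coordinate descent

Starting from the zero flow, BCD computes
$$q_1^k=\Pi_1(a-q_2^{k-1}),\qquad q_2^k=\Pi_2(a-q_1^k),\qquad x^k=a-q_1^k-q_2^k.$$
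These iterates do not depend on $\theta$.

### 3.2 Douglas-Rachford splitting

With $R_{\mathcal B}=2\Pi_{\mathcal B}-\mathrm I$ and $z^0=0$, DR computes
$$x^k=\Pi_{\mathcal B}z^k-\Pi_{\mathcal A}R_{\mathcal B}z^k,\qquad z^{k+1}=z^k-\gamma_kx^k.$$
The parameter-free method of [9] has $\gamma_k=1$. In terms of $w^k=\theta a-z^k$, the iteration reads
$$w^0=\theta a,\quad u^k=w^k-q_2^k,\quad x^k=a-q_1^k-q_2^k,\quad v^k=u^k+x^k,\quad w^{k+1}=w^k+\gamma_kx^k,\tag{6}$$
where $p^k$ fits $u^k$ on $E_2$ and $v^k$ on $E_1$. Indeed, $\Pi_{\mathcal B}z^k=\theta a-\Pi_2(w^k)$ and $\Pi_{\mathcal A}R_{\mathcal B}z^k=\Pi_1(u^k+a-q_2^k)-(1-\theta)a$.

Two variants also appear in [9]. One replaces $x^k$ by the estimate
$$\hat x^k=\Pi_{\mathcal B}z^k-\Pi_{\mathcal A}\Pi_{\mathcal B}z^k=(\mathrm I-\Pi_1)(a-q_2^k).$$
The other, DR-para, reflects in the product space. From $z_1^0=z_2^0=0$, it computes
$$y_r^k=\Pi_{B(F_r)}z_r^k,\quad u_r^k=z_r^k-y_r^k,\quad x^k=-y_1^k-y_2^k,\quad z_r^{k+1}=y_r^k+\tfrac12(x^k+u_1^k+u_2^k).$$

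## 4 Iteration counts

Let $a_i=b_i+\sigma g_i$, where $\|b\|_\infty\le\beta$, $\sigma>0$, and the $g_i$ are independent standard Gaussians. Almost surely, $S^*$ is the only minimizer of $F$. Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $\beta,\sigma,\theta,\gamma_0$, but not on $n$ or the iteration count.

For $k\ge1$, put $S_k=\{x^k>0\}$ and $\mathrm{gap}_k=F(S_k)-F(S^*)$. We use two notions of solution time:

- $T^-$ is the first $k\ge1$ at which *some* level set $\{x^k>\mu\}$ equals $S^*$.
- $T^+$ is the first $K\ge1$ such that $S_k=S^*$ for *all* $k\ge K$.

Thus $T^-\le T^+$. We bound the former from below and the latter from above.

**Theorem 1 (Lower bounds).** *For all sufficiently large $n$, every $b$ with $\|b\|_\infty\le\beta$, and every integer $K\ge1$, the following hold.*

*(a) DR satisfies*
$$\mathbb E\,\mathrm{gap}_K\ge cn/K^2,\qquad\mathbb P(T^-\le K)\le2\exp(-cn/K^2).$$
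*Here $\gamma_0\in(0,2]$ is fixed, and $\gamma_1,\gamma_2,\ldots\in[0,2]$ may depend arbitrarily on $a$. The same bounds hold with $\hat x^k$ in place of $x^k$, and for DR-para if $0<\theta<1$.*

*(b) If $K\le n$, BCD satisfies*
$$\mathbb E\,\mathrm{gap}_K\ge ne^{-CK^{1/3}},\qquad\mathbb P(T^-\le K)\le2\exp\big(-ne^{-CK^{1/3}}\big).$$

The upper bounds need an assumption on the model:
$$b\text{ is constant (with any }\sigma>0),\quad\text{or}\quad\sigma\ge250.\tag{U}$$

**Theorem 2 (Upper bounds).** *Under* (U), *for every integer $K\ge1$, both $\mathbb E\,\mathrm{gap}_K$ and $\mathbb P(T^+>K)$ are at most*

*(a) $Cn/K^2$ for DR* (6) *with $\gamma_k=1$;*

*(b) $Cne^{-cK^{1/3}}$ for BCD.*

Summing the tail bounds gives the separation.

**Corollary 3.** *Under* (U), *both $\mathbb ET^-$ and $\mathbb ET^+$ are $\Theta(\sqrt n)$ for DR* (6) *with $\gamma_k=1$, and $\Theta(\log^3n)$ for BCD.*

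Theorem 2 rests on the fact that regions where $x^*$ is nearly constant are small (Appendix A). Both methods are then stable in a norm that decays away from any given region, so the convergence analysis becomes local. BCD is delayed only by unusually large regions (Appendix B). DR is also delayed wherever three labelings nearly tie, however small the region (Appendix C).

## 5 Slow instances

We prove Theorem 1 with two local patterns. Each consists of a few *core* pixels surrounded by *walls*, which are pixels with extreme unary terms.

### 5.1 A pattern that stalls reflections

Let $\tau=\theta$ if $\theta>0$, and $\tau=\min\{\gamma_0,1\}$ otherwise. Put $M=11+4/\tau$ and $\varepsilon=\tau/(16K)$. Consider the window
$$\begin{matrix}\cdot&\mathsf L&\mathsf H&\cdot\\ \mathsf L&l&i&\mathsf L\\ \cdot&\mathsf L&j&\mathsf H\\ \cdot&\cdot&\mathsf L&\cdot\end{matrix}$$
We require $a\ge M$ at the pixels $\mathsf H$, $a\le-M$ at the pixels $\mathsf L$, and
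$$a_l\in[1,\tfrac32],\qquad a_i=2+\xi,\qquad a_j=\zeta,\qquad-\varepsilon\le\xi<0<\zeta\le\varepsilon.$$
All other entries of $a$ are arbitrary.

**The walls.** Let $t_k=\theta+\gamma_0+\dots+\gamma_{k-1}$. Since $\|x^k-a\|_\infty\le4$, we have
$$\|u^k-t_ka\|_\infty\le4t_k+2,\qquad\|v^k-(t_k+1)a\|_\infty\le4t_k+6.$$
By the choice of $M$, each edge between a wall and the core always carries one unit from the larger unary term to the smaller. The only exception is $k=\theta=0$, when all vertical flows vanish. The optimal flows and the flows defining $\hat x^k$, $k\ge1$, saturate the wall edges in the same way.

**The solution.** The choice $p^*_{il}=1$ and $p^*_{ij}=1-(\zeta-\xi)/2$ fits the resulting vector. Hence
$$(x^*_l,x^*_i,x^*_j)=\Big(a_l-2,\ \frac{\xi+\zeta}2,\ \frac{\xi+\zeta}2\Big).$$

**The stall.** Suppose the walls are saturated and $w_i^k\ge\max\{w_j^k,w_l^k\}$. The candidate $p_{ij}=p_{il}=1$ gives $u^k=(w_l^k-2,w_i^k,w_j^k)$ on the core, and
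$$(x^k_l,x^k_i,x^k_j)=(a_l-2,\ \xi,\ \zeta).\tag{7}$$
Then $u_i^k\ge u_j^k$ and $v_i^k\ge v_l^k$, so the candidate is the actual flow. As $\xi\ge a_l-2$, the estimate $\hat x^k$ also satisfies (7). Such a step does not decrease $w_i-w_l$, and it decreases $w_i-w_j$ by at most $4\varepsilon$.

If $\theta>0$, then $w^0=\theta a$ has $w_i^0\ge w_l^0$ and $w_i^0-w_j^0\ge\tau/4$. If $\theta=0$, the first horizontal projection gives $x^0_l=x^0_i=(a_l+\xi)/2$ and $x_j^0=\zeta$. The same two inequalities then hold for $w^1=\gamma_0x^0$. Since $4\varepsilon K=\tau/4$, equation (7) holds for all $1\le k\le K$.

**Counting patterns.** If $\xi+\zeta>0$, then $i\in S^*$ although $x_i^k<0$. If $\xi+\zeta<0$, then $j\notin S^*$ although $x_j^k>0$. When the grid contains a pattern of each sign, no level set of $x^k$ equals $S^*$.

Each sign occurs with probability at least $c\varepsilon^2$ in each of $\lfloor N/4\rfloor^2$ disjoint windows, and the windows are independent. This proves the bound on $T^-$. Each pattern also contributes $1-p^*_{ji}\ge1$ to (4) for $S=S_K$, which proves the bound on the gap.

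**The product space.** For DR-para, the recursion gives $u_1^0=(1-\theta)a-q_1^0$, $u_2^0=\theta a-q_2^0$, and
$$u_r^{k+1}=\tfrac12(x^0+\dots+x^k)+\tfrac12x^k-(q_r^{k+1}-q_r^k).$$
Here $p^k$ fits $u_r^k$ on $E_r$. For $0<\theta<1$, a sufficiently large $M=M(\theta)$ therefore saturates the walls at all steps.

At step $0$ we have $p_{ij}=1$ and $p_{il}=(1-\theta)(a_i-a_l)/2\le\frac12$. Write $\alpha=1-p_{il}\ge\frac12$, so that $x^0=(a_l-2-\alpha,\ \xi+\alpha,\ \zeta)$ on the core. At step $1$, the candidate $p_{ij}=p_{il}=1$ gives $u_1^1=(a_l-2,\xi,\zeta)$ and $u_2^1=x^0$, and it fits both. At steps $k\ge2$ it gives $u_1^k=u_2^k=(x^0+kx^1)/2$. It fits these vectors as long as $(k+1)(\zeta-\xi)\le\alpha$. Thus (7) again holds for $1\le k\le K$, and Theorem 1(a) follows. ∎

### 5.2 A pattern that slows projections

Let $\ell=6\lceil K^{1/3}\rceil$. Let $i_1,\dots,i_\ell$ be a staircase that moves alternately down and right, beginning and ending with a vertical edge. Every other neighbor of the staircase is a wall with $a\le-8$. The pattern fits in an $\ell\times\ell$ window, and $\ell\le N$ for large $n$.

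Each $i_m$ has one vertical edge to a wall and $n_m\in\{1,2\}$ horizontal ones. We require
$$a_{i_m}=1+n_m+\mu+\phi_m-\phi_{m-1},\qquad|\mu|\le\varepsilon:=\frac{e^{-20K/\ell^2}}{4\ell},$$
where $\phi_0=\phi_\ell=0$ and the other $\phi_m$ lie in $[\frac14,\frac12]$. Each wall edge is saturated outwards from its first update on. On the staircase we have $x^*=\mu$ and $p^*_{i_mi_{m+1}}=\phi_m$.

Put $r_m=\phi_m-p_{i_mi_{m+1}}$ and $r_0=r_\ell=0$. Then $x_{i_m}=\mu+r_m-r_{m-1}$, apart from a common shift by $1$ in the first half-step. Updating edge $m$ replaces $r_m$ by $(r_{m-1}+r_{m+1})/2$. This keeps every $r_m$ in $[0,\frac12]$, so no capacity constraint on the staircase becomes active.

By induction, $r_m\ge\frac14\cos^t(\pi/\ell)\sin(\pi m/\ell)$ after $t$ half-steps. For $k\le K$ this gives $r_1,r_{\ell-1}\ge2\varepsilon$, and hence
$$x^k_{i_1}>0>x^k_{i_\ell}.$$
As before, two patterns with opposite signs of $\mu$ force $T^->K$. Each pattern contributes some $1-\phi_m\ge\frac12$ to (4) for $S=S_K$.

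The affine map from $(\mu,\phi_1,\dots,\phi_{\ell-1})$ to the staircase entries of $a$ has a nonsingular integer matrix, so it does not shrink volume. Each sign therefore has probability at least $e^{-C\ell}\varepsilon\ge e^{-C'K^{1/3}}$. There are at least $n/(4\ell^2)$ disjoint windows, and Theorem 1(b) follows. ∎

## 6 Conclusion

On noisy grids with unit weights, the reflection method of [9] needs at least order $\sqrt n$ iterations in expectation to find the minimum cut, and relaxation does not remove this cost. Under (U) that order is exact, while plain alternating projections need only order $\log^3n$. These statements are asymptotic. Our patterns have very small probability, so the results do not conflict with the experiments in [9].

We have not treated contrast-dependent edge weights or three-dimensional grids, and our upper bounds do not cover general images under weak noise. The stall is caused by an offset stored in $w^k$, so it would also be useful to analyze restarts that erase this offset.

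## References

[1] S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton, 1982.

[2] M. Aizenman, M. Harel and R. Peled. Exponential decay of correlations in the 2D random field Ising model. *J. Stat. Phys.*, 2020. arXiv:1907.06459.

[3] F. Bach. Learning with submodular functions: a convex optimization perspective. *Found. Trends Mach. Learn.*, 2013.

[4] H. Bauschke, J. Bello Cruz, T. Nghia, H. Phan and X. Wang. The rate of linear convergence of the Douglas-Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *J. Approx. Theory*, 2014.

[5] H. Bauschke, P. Combettes and D. Luke. Finding best approximation pairs relative to two closed convex sets in Hilbert spaces. *J. Approx. Theory*, 2004.

[6] H. Brezis. *Opérateurs maximaux monotones.* North-Holland, 1973.

[7] J. Ding and J. Xia. Exponential decay of correlations in the two-dimensional random field Ising model. *Invent. Math.*, 2021.

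[8] A. Ene, H. Nguyen and L. Végh. Decomposable submodular function minimization: discrete and continuous. *NIPS*, 2017.

[9] S. Jegelka, F. Bach and S. Sra. Reflection methods for user-friendly submodular optimization. *NIPS*, 2013.

[10] S. Kang and H. Yang. Afterimage slow regions in first-order methods for linear conic programming. arXiv:2609.09449.

[11] W. Kirsch and P. Müller. Spectral properties of the Laplacian on bond-percolation graphs. *Math. Z.*, 2006.

[12] K. S. Sesh Kumar, Á. Barbero, S. Jegelka, S. Sra and F. Bach. Convex optimization for parallel energy minimization. arXiv:1503.01563.

[13] J. Liang, J. Fadili and G. Peyré. Local convergence properties of Douglas-Rachford and ADMM. arXiv:1606.02116.

[14] H. Lu and J. Yang. On the geometry and refined rate of primal-dual hybrid gradient for linear programming. arXiv:2307.03664.

[15] K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

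[16] R. Nishihara, S. Jegelka and M. Jordan. On the convergence rate of decomposable submodular function minimization. *NIPS*, 2014.

[17] H. Röglin and S.-H. Teng. Smoothed analysis of multiobjective optimization. *FOCS*, 2009.

## A Structure of the proximal solution

Fix $\delta\in(0,1]$. An edge $ij$ is *flat* if $|x_i^*-x_j^*|\le\delta$, and *steep* otherwise. The *cluster* $\mathcal C(l)$ is the component of $l$ in the graph of flat edges. For a pixel $o$, let $m(o,l)$ be the least number of steep edges on a path from $o$ to $l$, and put
$$\omega_l=(1+\delta/20)^{-m(o,l)},\qquad W_o=\sum_l\omega_l,\qquad\langle u,v\rangle_\omega=\sum_l\omega_lu_lv_l.$$
The weights depend on $o$ only through its cluster. They are constant on each cluster and equal to $1$ on $\mathcal C(o)$, so $W_o\ge|\mathcal C(o)|$.

Given an edge $ij$, a bar denotes the supremum of a quantity over all values of $a_i$ and $a_j$. Barred quantities are thus independent of $(a_i,a_j)$.

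**Lemma 4.** *Under* (U), *there is a constant $\delta\in(0,1]$ such that, for all edges $ij$, pixels $o,l$, and $t,m\ge1$,*
$$\mathbb P\big(\overline{|\mathcal C(l)|}\ge t\big)\le Ce^{-ct},\qquad\mathbb E\,\overline{\omega}_l\le Ce^{-c\sqrt{\|l-o\|_1}},\qquad\mathbb E\,\overline W_o^{\,m}\le C_m.$$

### A.1 Review of related results

Fix a level $\mu$ and a set $\Lambda\subseteq V$. Let $S^+_\Lambda\subseteq\Lambda$ be the largest minimizer of $F(S)+\mu|S|$ when the pixels of $V\setminus\Lambda$ are forced into $S$. Let $S^-_\Lambda$ be the smallest minimizer when they are forced out. For fixed $\mu$, these minimizers are almost surely unique. By submodularity, extremal minimizers increase with the boundary condition and decrease with $\mu$.

The *disagreement set* $D_\Lambda=S^+_\Lambda\setminus S^-_\Lambda$ therefore satisfies
$$D_{\Lambda'}\cap\Lambda\subseteq D_\Lambda\qquad(\Lambda\subseteq\Lambda').\tag{8}$$
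Almost surely, every component of $D_\Lambda$ is adjacent to $V\setminus\Lambda$. Otherwise, flipping it would change the two objective values by opposite amounts, contradicting uniqueness.

Let $\Lambda_H(l)$ be the set of pixels within $\ell_\infty$-distance $H$ of $l$. The *depth* of $l$ is its $\ell_\infty$-distance from $\mathbb Z^2\setminus V$. For constant $b$, our objective is the energy of the nearest-neighbor Ising model in an i.i.d. Gaussian field. Theorem 1.1 of [2], at zero temperature and combined with (8), states that for every $\sigma>0$ and $\mu$,
$$\mathbb P(l\in D_{\Lambda_H(l)})\le Ce^{-cH}\qquad\text{if }l\text{ has depth at least }H+2.\tag{9}$$

We also need a standard percolation estimate.

**Lemma 5.** *Suppose that each pixel is marked by an event determined by the entries of $a$ within $\ell_\infty$-distance $H\ge1$, of probability at most $32^{-9}/H^2$. Fix an edge $ij$ and a pixel $l$. The probability that some change of $a_i,a_j$ puts $l$ in a connected set of $t$ marked pixels is at most $32^{18}\,2^{-t/H^2}$.*

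*Proof.* Tile $V$ by blocks of side $H$, truncated at the border. Such a set meets a connected family of $m=\lceil t/H^2\rceil$ blocks that includes the block of $l$. There are at most $16^m$ such families. At most $18$ blocks are affected by $a_i,a_j$. Among the others, at least $(m-18)/9$ have congruent indices modulo $3$. Each of these contains a mark with probability at most $32^{-9}$, independently. A union bound finishes the proof. ∎

### A.2 Decay near the border

The estimate (9) does not cover the free border of the grid.

**Lemma 6.** *For constant $b$ and fixed $\mu$, every pixel satisfies $\mathbb P(l\in D_{\Lambda_H(l)})\le Ce^{-c\sqrt H}$. The constants may depend on $\mu$.*

*Proof.* We may assume that $H$ is large. We may also assume $N>H$, since otherwise the disagreement set is almost surely empty. Put $\ell=\lfloor\sqrt H\rfloor$.

Consider a rectangle $\Gamma$ of width $2\ell+1$ and height $2\ell$ that rests on one side of the grid and avoids the four corner squares of side $2\ell$. Let $I$ consist of the $\ell$ pixels of its central perpendicular line that are closest to that side. We claim that
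$$\mathbb P(D_\Gamma\cap I=\emptyset)\ge c_0>0.\tag{10}$$
By (8) and (9), a pixel of $I$ at depth $s$ lies in $D_\Gamma$ with probability at most $Ce^{-cs}$. So there is a set $I_0\subseteq I$ of bounded size such that $D_\Gamma\cap I\subseteq I_0$ with probability at least $\frac12$.

Now resample $a$ on $I_0$. With conditional probability at least $c$, the new values exceed $\mu+4$ on $I_0\cap S^+_\Gamma$ and lie below $\mu-4$ on the rest of $I_0$. Both new minimizers then agree with the old $S_\Gamma^+$ on $I_0$. Consequently $S_\Gamma^+$ is unchanged and $S_\Gamma^-$ can only grow. The new disagreement set is contained in $D_\Gamma\setminus I_0$. Resampling preserves the law of $a$, which proves (10).

If $l\in D_{\Lambda_H(l)}$, this set contains a path from $l$ to distance $\lfloor H/2\rfloor$, which we stop on first reaching that distance. By (8) and (9), except with probability $CH^2e^{-c\ell}$, the path stays at depth less than $\ell$.

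Removing the corner squares splits this frame into four strips. Since $N>H$, some part of the path advances by at least $H/8$ along a single strip. It then meets the segments $I$ of at least $cH/\ell$ disjoint rectangles $\Gamma\subseteq\Lambda_H(l)$. By (8), the event in (10) fails for all of them. These events are independent, and there are $O(H^2)$ choices for the start and direction of this part. The total probability is at most $CH^2\big(e^{-c\ell}+(1-c_0)^{cH/\ell}\big)$. ∎

### A.3 Proof of Lemma 4

*Strong noise.* Let $\sigma\ge250$ and $\delta=1$. The unary terms at the ends of a flat edge differ by at most $9$. A cluster $\mathcal C(l)$ with at least $t$ pixels contains one of at most $16^t$ trees on $t$ pixels through $l$. At least $t-8$ edges of this tree avoid $i$ and $j$. Revealing $a$ along these edges bounds the probability by $16^t\big(18/(\sigma\sqrt{2\pi})\big)^{t-8}\le32^8\,2^{-t}$ for $t\ge8$.

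*Constant image.* Fix $\mu$, and write $S^\pm(\cdot)$ for the minimizers in $\Lambda_H(l)$ as functions of the level. Mark $l$ if $l\in S^+(\mu-\eta)\setminus S^-(\mu+\eta)$. For every $a$, this marks all pixels with $|x_l^*-\mu|<\eta$.

Changing the level by $\eta$ amounts to shifting at most $(2H+1)^2$ Gaussians by $\eta$. Bounding the total variation distance of this shift gives
$$\mathbb P(l\text{ marked})=\mathbb P(l\in S^+(\mu-\eta))-\mathbb P(l\in S^-(\mu+\eta))\le Ce^{-c\sqrt H}+(2H+1)\eta/\sigma.$$
Choosing first $H$ large and then $\eta$ small meets the hypothesis of Lemma 5. For large $\mu_0$, so does marking the pixels with $|a_l|>\mu_0-4$, which covers the values $|x_l^*|>\mu_0$.

By compactness, finitely many of these open sets of values cover $\mathbb R$. There is then an $\eta_0>0$ such that every interval of length $\eta_0$ lies in one of them.

Now mark $l$ if it lies in a connected set of $t_0$ marked pixels for one of these finitely many markings. The new marking has range $t_0+C$ and probability at most $Ce^{-ct_0}$. It satisfies the hypothesis of Lemma 5 for a large constant $t_0$. Take $\delta=\min\{1,\eta_0/t_0\}$. In a cluster with at least $t_0$ pixels, each pixel belongs to a connected set of $t_0$ pixels whose values lie in an interval of length $\eta_0$. So the whole cluster is marked, and Lemma 5 gives the first bound.

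*Weights.* Let $s=\|l-o\|_1\ge1$. If all clusters within distance $s$ of $o$ have at most $\sqrt s$ pixels, then $m(o,l)\ge\sqrt s-1$. Hence
$$\mathbb E\,\overline\omega_l\le(1+\delta/20)^{1-\sqrt s}+Cs^2e^{-c\sqrt s}.$$
As $\omega_l\le1$, Minkowski's inequality gives $(\mathbb E\overline W_o^{\,m})^{1/m}\le\sum_l(\mathbb E\,\overline\omega_l)^{1/m}$, which is bounded uniformly in $n$. ∎

From now on we assume (U) and fix this $\delta$.

### A.4 Near ties

A *zone* $Z$ is a connected component of a set $\{x^*=\nu\}$. It lies within one cluster. We call it *$\eta$-stable* if $|x_i^*-x_j^*|>\eta$ on all edges leaving $Z$, and
$$\operatorname{slack}(T):=\sum_{ij:\ i\in T,\ j\in Z\setminus T}(1-p^*_{ij})>\eta\qquad\text{for all }\emptyset\ne T\subsetneq Z.$$

We use an isolation argument in the manner of [15, 17]. For adjacent $i,j$, let $m_{st}$ be the minimum of $F(S)$ subject to $1_S(i)=s$ and $1_S(j)=t$. Let $\mathcal N_{ij}(\varepsilon)$ be the event that $|m_{10}-m_{00}|\le\varepsilon$ and $|m_{11}-m_{10}|\le\varepsilon$. Given all other entries of $a$, these two differences equal $-a_i$ and $-a_j$ up to additive constants. Therefore
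$$\mathbb P\big(\mathcal N_{ij}(\varepsilon)\mid(a_l)_{l\ne i,j}\big)\le\varepsilon^2/\sigma^2.\tag{11}$$

**Lemma 7.** *(a) Let $\eta\le\delta/4$. If a cluster $\mathcal C$ contains a zone $Z$ of value $\nu\in[-\eta,\eta]$ that is not $\eta$-stable, then $\mathcal N_{ij}(3\eta|\mathcal C|)$ holds for some adjacent $i,j\in\mathcal C$.*

*(b) For all $o$ and $\eta>0$, we have $\mathbb P(|x_o^*|\le\eta)\le C\eta$.*

*Proof.* (a) If an edge leaving $Z$ has $0<x_i^*-x_j^*\le\eta$, take the three sets
$$\{x^*>x_i^*\},\qquad\{x^*\ge x_i^*\},\qquad\{x^*\ge x_j^*\}.$$
Otherwise $\operatorname{slack}(T)\le\eta$ for some $T$. Choose adjacent $i\in T$ and $j\in Z\setminus T$, and take
$$\{x^*>\nu\},\qquad\{x^*>\nu\}\cup T,\qquad\{x^*>\nu\}\cup Z.$$
In both cases, modify the sets outside $\mathcal C$ to agree with $S^*$. They label $(i,j)$ by $00$, $10$ and $11$, and they lie between $\{x^*>2\eta\}$ and $\{x^*\ge-2\eta\}$.

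Since $4\eta\le\delta$, the value of $x^*$ decreases along every steep edge leaving one of these sets. Such edges contribute nothing to (4). The flat edges contribute at most $\eta$, and the pixels at most $2\eta|\mathcal C|$. So $m_{00},m_{10},m_{11}$ are all within $3\eta|\mathcal C|$ of the minimum.

(b) We may assume $\eta\le\delta/4$. If $|x_o^*|\le\eta$, apply the same argument to $\{x^*>x_o^*\}$ and $\{x^*\ge x_o^*\}$. The minima of $F$ with and without $o$ then differ by at most $2\eta\overline W_o$, where the bar refers to any edge at $o$. Given the other entries, this difference is a constant minus $a_o$. The probability is therefore at most $2\eta\,\mathbb E\overline W_o/\sigma$. ∎

### A.5 Monotonicity in the weighted norm

Localization by exponential weights is a classical device [1]. Here the error caused by the weights is absorbed by the jumps of $x^*$.

**Lemma 8.** *If $p$ fits $u$ on $E_r$ and $\|u-tx^*\|_\infty\le18t$, then*
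$$\langle\tilde q_r,u-tx^*\rangle_\omega\ge\frac{t\delta}{20}\sum_{ij\in E_r\text{ steep}}\max\{\omega_i,\omega_j\}\,|\tilde p_{ij}|.$$

*Proof.* Put $\varphi=u-tx^*$. By (3), an edge with $\omega_i\ge\omega_j$ contributes
$$\tilde p_{ij}(\omega_i\varphi_i-\omega_j\varphi_j)=\omega_j|\tilde p_{ij}|\big(|u_i-u_j|+t|x_i^*-x_j^*|\big)+(\omega_i-\omega_j)\tilde p_{ij}\varphi_i.$$
On a flat edge, the last term vanishes. On a steep edge, $\omega_i-\omega_j\le\delta\omega_j/20$, so the contribution is at least $\omega_j|\tilde p_{ij}|t\delta/10$. Finally, $\omega_j\ge\omega_i/2$. ∎

## B Convergence of block coordinate descent

For either method, write $e^k=x^k-x^*$. Let $M_K$ count the pixels that lie in $S_k\triangle S^*$ for some $k\ge K$. Such a pixel $o$ has $|x_o^*|\le|e_o^k|$ for that $k$, and $|a_o|\le4$. Hence $\mathrm{gap}_K\le8M_K$ and $\mathbb P(T^+>K)\le\mathbb EM_K$. For Theorem 2 it suffices to bound $\mathbb EM_K$.

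**Proof of Theorem 2(b).** Fix $o$, and let $\Phi_k$ be the minimum of $\|\tilde q_2^k\|_\omega^2$ over all optimal flows. Then $\Phi_0\le4W_o$.

Let $e'$ be the error after the horizontal half-step of iteration $k$. We have $-\tilde q_2^{k-1}=\tilde q_1^k+e'$ and $-\tilde q_1^k=\tilde q_2^k+e^k$. Both errors are at most $8$ in each entry. Expanding the two squares and applying Lemma 8 with $t=1$ gives
$$\Phi_{k-1}-\Phi_k\ge\sum_i\omega_i\Big((e_i^k)^2+\frac\delta{20}s_i\Big),\qquad s_i:=\sum_{j:\ ij\text{ steep}}|\tilde p^k_{ij}|\le8.\tag{12}$$
The right side is the same for all optimal flows.

Apply (5) to $\tilde p^k$ on the flat edges of each cluster $\mathcal C$, and add the circulations to $p^*$. The divergence being decomposed is at most $|e_i^k|+s_i$ in absolute value at $i$. For the new optimal flow, every $l\in\mathcal C$ has $|\tilde q_2^k(l)|\le2\sum_{i\in\mathcal C}(|e_i^k|+s_i)$. Therefore
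$$\sum_{l\in\mathcal C}\tilde q_2^k(l)^2\le8|\mathcal C|^2\sum_{i\in\mathcal C}\big((e_i^k)^2+8s_i\big).$$

We use this bound on clusters with at most $t$ pixels, and $|\tilde q_2^k|\le4$ on the others. With $Y_t=\sum_{l:\,|\mathcal C(l)|>t}\omega_l$, inequality (12) yields
$$\Phi_k\le Ct^2(\Phi_{k-1}-\Phi_k)+16Y_t,\qquad\text{and so}\qquad\Phi_k\le4W_oe^{-ck/t^2}+16Y_t.$$
Lemma 4 and the Cauchy-Schwarz inequality give $\mathbb EY_t\le Ce^{-ct}$. Taking $t=K^{1/3}$, we obtain $\mathbb E\Phi_{K-1}\le Ce^{-cK^{1/3}}$. This balance between rare large clusters and slow diffusion is familiar from Lifshitz tails [11].

By (12), $\sup_{k\ge K}(e_o^k)^2\le\Phi_{K-1}$. Lemma 7(b) and Markov's inequality show that $o$ contributes to $M_K$ with probability at most $C\eta+\mathbb E\Phi_{K-1}/\eta^2$. Optimizing $\eta$ gives $\mathbb EM_K\le Cne^{-cK^{1/3}}$. ∎

## C Convergence of Douglas-Rachford splitting

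Let $\gamma_k=1$. Fix a cluster $\mathcal C$, and put $W=W_o$ for $o\in\mathcal C$ and $R=19\sqrt W$. Sections C.1–C.3 are deterministic. We repeatedly use the scalar identity
$$d^2-(d+e)^2=e^2+2\varphi s_2+2(\varphi+e)s_1\qquad\text{if }d=\varphi+s_2,\quad e=-s_1-s_2.\tag{13}$$

### C.1 Edges with large jumps freeze

Let $t_k=k+\theta$, and define
$$d^k=w^k-t_kx^*-q_2^*,\qquad\varphi^k=u^k-t_kx^*,\qquad\psi^k=v^k-(t_k+1)x^*.$$
By (6), we have $d^{k+1}=d^k+e^k$, $\varphi^k=d^k-\tilde q_2^k$, and $\psi^k=\varphi^k+e^k=d^{k+1}-\tilde q_2^k$.

Since $\|d^0\|_\infty\le6$ and $\|e^k\|_\infty\le8$, for $k\ge1$ we have $\|\varphi^k\|_\infty\le18t_k$ and $\|\psi^k\|_\infty\le18(t_k+1)$. Sum (13) with weights $\omega$ and $s_r=\tilde q_r^k$. Lemma 8 shows that $\|d^k\|_\omega$ is nonincreasing for $k\ge1$. Consequently,
$$\|d^k\|_\omega\le14\sqrt W,\qquad\|\varphi^k\|_\omega,\ \|\psi^k\|_\omega\le18\sqrt W.$$
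In particular, $|\varphi^k|,|\psi^k|\le R$ on $\mathcal C$ and its neighbors. For every edge with an end in $\mathcal C$, it follows that
$$|x_i^*-x_j^*|>2R/k\quad\Longrightarrow\quad p^k_{ij}=p^*_{ij}.\tag{14}$$

### C.2 The error on a cluster

The next estimate is a discrete analogue of the $1/t$ decay of velocity in a convex gradient flow [6].

**Lemma 9.** *For $k\ge k_0:=\lceil96W^2/\delta\rceil$, we have $\sum_{i\in\mathcal C}|e_i^k|\le CW^3/k$.*

*Proof.* By (14), $\tilde p^k$ vanishes on the edges leaving $\mathcal C$. In this proof, norms and inner products are restricted to $\mathcal C$, and edge sums run over edges with both ends in $\mathcal C$. Put
$$g_k=\langle e^k,x^*\rangle=\sum_{ij}|\tilde p^k_{ij}||x_i^*-x_j^*|,\qquad\rho_k^2=\|x^k\|^2-\|x^*\|^2=\|e^k\|^2+2g_k,\qquad P_k=\langle e^k,u^k\rangle.$$
Summing (13) over $\mathcal C$ and using (3) gives $t_kg_k\le-\langle d^k,e^k\rangle$. Since $P_k=\langle e^k,\varphi^k\rangle+t_kg_k$, we get
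$$g_k\le R\rho_k/k,\qquad|P_k|\le2R\rho_k.\tag{15}$$

Let $\Delta$ denote the change from step $k$ to step $k+1$. Then $x^k=\Delta u+\Delta q_2$, $\Delta x=-\Delta q_1-\Delta q_2$, and $\Delta v=\Delta u+\Delta x$. By (3),
$$U:=-\langle\Delta q_2,u^k\rangle-\langle\Delta q_1,v^k\rangle=\sum_{E_2}|\Delta p_{ij}||u_i^k-u_j^k|+\sum_{E_1}|\Delta p_{ij}||v_i^k-v_j^k|.$$
Also, $\langle\Delta q_2,u^{k+1}\rangle$ and $\langle\Delta q_1,v^{k+1}\rangle$ are nonnegative. Applying (13) with $d=x^k$ and $s_r=\Delta q_r$ gives
$$\tau_k^2:=\rho_k^2-\rho_{k+1}^2\ge\|\Delta x\|^2+2U.\tag{16}$$
Thus $\rho_k$ is nonincreasing.

Next put $Q=\langle\Delta q_2,x^k\rangle$ and $G=g_k+g_{k+1}$. We have $Q\ge\|\Delta q_2\|^2$, because $\langle\Delta q_2,\Delta u\rangle\ge0$. We also have $G\ge\sum|\Delta p_{ij}||x_i^*-x_j^*|$. Decompose $\Delta p=\chi+h$ as in (5). Since $x^k=v^k-u^k$ and $\chi$ is a circulation,
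$$\sum_{E_2}\chi_{ij}(x_i^k-x_j^k)=-\sum_{E_1}\chi_{ij}(v_i^k-v_j^k)-\sum_{E_2}\chi_{ij}(u_i^k-u_j^k)\le U.$$
Writing $x^k=x^*+e^k$, the contribution of $h$ to $Q$ is at most $G+\|\Delta x\|_1\|e^k\|_1$. Hence
$$Q\le U+G+W\tau_k\rho_k.\tag{17}$$

We now expand $P_{k+1}-P_k=\langle e^{k+1},x^k-\Delta q_2\rangle+\langle\Delta x,u^k\rangle$. Substituting $\langle\Delta x,u^k\rangle=U-\langle\Delta x,x^k\rangle-Q$ gives
$$\begin{aligned}P_{k+1}-P_k&=\rho_k^2-g_k+U-2Q-\langle\Delta x,\Delta q_2\rangle+\langle x^*,\Delta q_2\rangle\\&\ge\rho_k^2-2G+U-3Q-\tfrac14\tau_k^2\\&\ge\tfrac12\rho_k^2-5G-6W^2\tau_k^2.\end{aligned}$$
The last step uses (16), (17) and $3W\tau_k\rho_k\le\frac12\rho_k^2+\frac92W^2\tau_k^2$.

Sum over $L\le k<2L$, where $L\ge k_0$. By (15),
$$\tfrac L2\rho_{2L}^2\le14R\rho_L+6W^2\rho_L^2.$$
For $X_L=L\rho_L$, this implies $X_{2L}^2\le112RX_L+\frac12X_L^2$, and so $X_{2L}\le\max\{X_L,224R\}$.

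Finally, $\rho_{k_0}^2\le64W+2R\rho_{k_0}/k_0$ gives $\rho_{k_0}\le9\sqrt W$. Doubling and monotonicity yield $k\rho_k\le CW^{5/2}$ for all $k\ge k_0$. The lemma follows from $\|e^k\|_1\le\sqrt W\rho_k$. ∎

### C.3 Stable zones converge linearly

As in the two-stage analysis of [14], identification is followed by a linear rate.

**Lemma 10.** *There is a constant $C_1$ such that, whenever $\eta:=C_1W^3/K\le\delta/4$, all $k\ge K$ and $o\in\mathcal C$ satisfy $|e_o^k|<\eta$. If moreover the zone $Z$ of $o$ is $\eta$-stable, then $|e_o^k|\le We^{-K/(24W^2)}$.*

*Proof.* For large $C_1$, all $k\ge K/2$ satisfy $k\ge k_0$, $\sum_{\mathcal C}|e_i^k|<\eta$, and $2R/k\le\eta$. This gives the first claim. Now let $Z$ be $\eta$-stable, with value $\nu$, and restrict all norms to $Z$. By (14), $\tilde p^k$ vanishes on the edges leaving $Z$ for $k\ge K/2$.

Suppose that $p^k_{ij}=1$ on all edges from some $\emptyset\ne T\subsetneq Z$ to $Z\setminus T$. Then $e^k(T)=-\operatorname{slack}(T)<-\eta$, which is impossible. So the arcs with $p_{ij}^k<1$ make $Z$ strongly connected.

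On such an arc, $u_i^k\le u_j^k$ or $v_i^k\le v_j^k$. Since $v^k-u^k=\nu+e^k$ on $Z$, both cases give $u_i^k\le u_j^k+|e_i^k|+|e_j^k|$. Summing along simple paths shows that $u^k$ is uniformly within $\|e^k\|_1$ of a constant on $Z$. By (5), some optimal flow also has $|\tilde q_2^k|\le\|e^k\|_1$ on $Z$. Therefore
$$\Phi_k:=\min_{\kappa\in\mathbb R,\ p^*\text{ optimal}}\|w^k-\kappa\mathbf 1-q_2^*\|^2\le4|Z|\,\|e^k\|_1^2\le4W^2\|e^k\|^2.$$

Apply (13) on $Z$ with the minimizing $\kappa$ and $p^*$, and with $\varphi=u^k-\kappa\mathbf 1$. Both cross terms have nonnegative sums by (3), and $d+e=w^{k+1}-(\kappa+\nu)\mathbf 1-q_2^*$. Hence
$$\Phi_{k+1}\le\Phi_k-\|e^k\|^2\le\Big(1-\frac1{4W^2}\Big)\Phi_k.$$
We iterate from step $\lceil K/2\rceil$, where $\Phi\le4W^2\eta^2\le W^2$. For $k\ge K$, this gives $\|e^k\|^2\le\Phi_k\le W^2e^{-K/(12W^2)}$. ∎

### C.4 Proof of Theorem 2(a)

Since $M_K\le n$, we may assume that $K$ is large. If $W_o\le K^{1/4}$, then Lemma 10 applies, and its second bound is at most $K^{-2}$. A pixel $o$ counted by $M_K$ therefore satisfies one of the following:

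1. $W_o>K^{1/4}$.
2. $|x_o^*|\le K^{-2}$.
3. With $\eta=C_1W_o^3/K\le\delta/4$, the zone of $o$ has value in $[-\eta,\eta]$ and is not $\eta$-stable.

The first two events have probability at most $C/K^2$, by Lemmas 4 and 7(b). In the third case, Lemma 7(a) provides adjacent $i,j\in\mathcal C(o)$ for which $\mathcal N_{ij}(3C_1W_i^4/K)$ holds. The cluster has at most $W_i$ pixels.

Replace $W_i$ by its supremum $\overline W_i$ over $(a_i,a_j)$. This variable is determined by the other entries of $a$, so (11) applies. Summing over ordered adjacent pairs,
$$\mathbb EM_K\le\frac{Cn}{K^2}+\sum_{ij}\mathbb E\Big[\overline W_i\,\mathbf 1_{\mathcal N_{ij}(3C_1\overline W_i^4/K)}\Big]\le\frac{Cn}{K^2}+\sum_{ij}\frac{9C_1^2\,\mathbb E\overline W_i^{\,9}}{\sigma^2K^2}\le\frac{C'n}{K^2},$$
where the last step uses Lemma 4. ∎
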